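# The Worst-Case Cost Ratio of Altruistic Routing Is 1, 2−α, or Infinite on Every Single-Pair Network with Convex Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the routing game of Yi and Wei, in which a fraction $\alpha\in(0,1)$ of the traffic is autonomous and minimizes the social cost while the rest is self-interested. We fix a directed network with one origin-destination pair and all paths open to both types. We then determine the worst ratio of the equilibrium social cost to its all-human value, over continuously differentiable, strictly increasing, convex travel times. This supremum is exactly $1$, exactly $2-\alpha$, or infinite, and explicit topological conditions decide which. It is infinite precisely when some path avoids both an entry link and an exit link of an embedded Braess network. In that case, Bureau of Public Roads (BPR) travel times of exponent $n$ already give a supremum of at least $1+\frac n2\min\{\alpha,1-\alpha\}$. On all other networks, including all series-parallel ones, the ratio is at most $2-\alpha$ however steep the travel times are. This bound is tight on each such network that admits any deterioration.

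## I. Introduction

Autonomous vehicles can be programmed to account for the delay they impose on others. If all vehicles do so and travel times are convex, the equilibrium is socially optimal [2]. If only some do, human drivers may occupy the space that the altruists give up, and the total travel time can rise. A planner therefore needs to know how large this loss can be on a given road layout.

Yi and Wei [1] recently analyzed this game through a variational inequality. Under BPR travel times with a common exponent, they prove that the equilibrium social cost is unique. They show that autonomous agents never raise it on path multigraphs, and they give a sufficient condition for deterioration under affine travel times and small $\alpha$. Their results concern the sign of the change and leave its size open.

Four other works are close to ours.

- Brown and Marden [3] introduced the *perversity index*, the worst ratio of the influenced equilibrium cost to the all-selfish one.
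- Sekar *et al.* [4] exclude deterioration on serially linearly independent networks with affine costs. They also give examples of deterioration when their conditions fail.
- Brown [5] shows that the index of series-parallel networks is $1+n\min\{\alpha,1-\alpha\}$ for polynomials of degree $n$ with nonnegative coefficients. This bound diverges with $n$, and its tight examples close some paths to the altruists.
- Hill and Brown [6] state that deterioration is impossible on series-parallel networks when all paths are open to everyone. Section VI gives a counterexample to that statement.

This paper asks: *on a given network, by what factor can altruistic agents increase the social cost?* We answer this for every directed network with one origin-destination (O/D) pair, under continuously differentiable, strictly increasing, convex travel times.

- We prove that the worst-case factor takes only the values $1$, $2-\alpha$ and $\infty$, and we identify the networks with each value.
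- We describe the networks with a finite factor explicitly. They form a class strictly larger than the series-parallel networks, which govern Braess's paradox [7], [8].
- We construct matching examples inside each individual network. Their aggregated equilibrium link flows are unique, so the lower bounds do not depend on equilibrium selection.
- We show that the same two boundaries determine, for BPR travel times, whether deterioration is possible and whether it stays bounded as the exponent grows.

Section II collects two combinatorial tools, and Section III defines the game. Section IV states the classification, and Section V establishes the bounds. Examples, centralized routing and conclusions follow in Sections VI–VIII. The longer proofs are in the appendices.

Paths are simple and directed. We write $p[u,v]$ for the part of a path $p$ from $u$ to $v$, and $|f|$ for the value of a flow $f$. Vector inequalities are componentwise.

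## II. Preliminaries: Series-Parallel Flows and Cross-Free Families

A network is *series-parallel* if it is obtained from single links by series and parallel compositions. Lemmas of the following kind are standard for these networks [7], [9].

**Lemma 1.** *Let $u,v$ be flows in a series-parallel network with $|u|\ge|v|$. There is a flow $w$ of value $|u|-|v|$ with $w_a\le\max\{u_a-v_a,0\}$ on every link $a$. In particular, if $|u|>|v|$, then some path has $u_a>v_a$ on all its links.*

*Proof.* We use induction, and a single link is immediate. In a series composition, concatenate the two flows. In a parallel composition, add the flows obtained in those components where $u$ has at least the value of $v$. The sum has value at least $|u|-|v|$ and can be scaled down. ∎

Two subsets $X,Y$ of a finite set $\mathcal R$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $\mathcal R\setminus(X\cup Y)$ are all nonempty. The next lemma is the usual exchange property of laminar families; see [10] for its role in congestion games. Write $\delta(X)=\sum_{r\in X}\delta_r$.

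**Lemma 2.** *Suppose no two sets of a family $\mathcal F$ cross, $\delta(\mathcal R)=0$, and $\delta_r>0$. There is an $r'$ with $\delta_{r'}<0$ such that, for every $X\in\mathcal F$,*

$$r\in X,\ r'\notin X\ \Rightarrow\ \delta(X)>0,\qquad r\notin X,\ r'\in X\ \Rightarrow\ \delta(X)<0 .$$

*Proof.* Replace each set containing $r$ by its complement. The resulting sets avoid $r$ and do not cross, so any two are nested or disjoint.

Start from $\mathcal R\setminus\{r\}$, which has negative sum. Partition the current set into its maximal proper subsets in the new family and the leftover singletons, and move to a part with negative sum. Repeat until a singleton $\{r'\}$ is reached. Every member of the new family that contains $r'$ was visited, so it has negative sum. Undoing the complements proves the claim. ∎

## III. Model

We use the model of [1]. A network $\mathcal G$ is a finite directed multigraph with origin $o$ and destination $d$. Nodes and links that lie on no $o$–$d$ path are deleted throughout. Human agents have demand $1-\alpha$, autonomous agents have demand $\alpha$, and both may use every $o$–$d$ path. Their link flows are $f^H$ and $f^A$, with sum $f$.

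**Assumption 1.** Each travel time $t_a:[0,1]\to\mathbb R_+$ is continuously differentiable, strictly increasing and convex.

This covers the *BPR travel times of exponent $n$* used in [1], namely $t_a(f_a)=k_af_a^n+b_a$ with $k_a>0$, $b_a\ge0$ and a common $n\ge1$.

The social cost and the path costs of the two types are

$$S(f)=\sum_a f_at_a(f_a),\qquad C_p^H=\sum_{a\in p}t_a(f_a),\qquad C_p^A=\sum_{a\in p}\big(t_a(f_a)+f_at_a'(f_a)\big).$$

At an *equilibrium*, each type uses only paths that minimize its own cost. An equilibrium exists [1, Theorem 1 and Corollary 1], and we denote its social cost by $S^*$. Since $S$ is convex and $C_p^A$ is its derivative with respect to the flow on $p$,

$$S^*\le S(f^H+y)\quad\text{for every feasible autonomous link flow } y. \tag{1}$$

The *baseline* is the game with $\alpha=0$. Its equilibrium link flow $\tilde f$ is unique [2], and its social cost $\tilde S^*$ equals the travel time of each used path. We study

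$$\rho_\alpha(\mathcal G)=\sup\ S^*/\tilde S^*,$$

where the supremum is over all travel times satisfying Assumption 1 and all their equilibria.

## IV. Network Classification and Structure

A *cut node* is a node other than $o$ and $d$ that lies on every $o$–$d$ path. No node can precede a cut node on one path and follow it on another, since some $o$–$d$ walk would then avoid the cut node. Hence $\mathcal G$ is a series composition of networks without cut nodes, called *blocks*. Equilibria restrict to equilibria of the blocks, and social costs add over blocks.

Two links *cross* if the sets of $o$–$d$ paths through them cross. Equivalently, some path uses both, some path uses neither, and each link is used by a path that avoids the other.

A *detour* of a path $z$ is a path from a node of $z$ to a later node of $z$ that shares no link and no other node with $z$.

**Definition 1 (Bypassed Bridge).** A *bridge* consists of an $o$–$d$ path $z$, distinct nodes $v_1,v_2,v_3,v_4$ in this order on $z$, and two node-disjoint detours of $z$. The first detour runs from $v_1$ to $v_3$, and the second from $v_2$ to $v_4$. The bridge is *bypassed* if there are links $e$ on $z[v_1,v_2]$ and $g$ on $z[v_3,v_4]$ such that some $o$–$d$ path of $\mathcal G$ avoids both.

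A bridge is a subdivided Braess network, and $z$ is its zigzag path. The links $e$ and $g$ of a bypassed bridge cross. They also lie in the same block, because every node between them is skipped by a detour. The three cases of our main theorem are therefore exclusive and exhaustive.

**Theorem 1 (Trichotomy).** *For every network $\mathcal G$ with one O/D pair and every $\alpha\in(0,1)$,*

$$\rho_\alpha(\mathcal G)=\begin{cases}\infty,&\text{if }\mathcal G\text{ has a bypassed bridge},\\ 2-\alpha,&\text{if it has none, but two links of some block cross},\\ 1,&\text{if no two links of the same block cross.}\end{cases}$$

The proof rests on a description of the networks without a bypassed bridge.

**Definition 2 (Tree Ladder).** A *tree ladder* consists of a tree $U$ directed away from $o$, a node-disjoint tree $D$ directed toward $d$, and a set of *rungs*. Each rung is a series-parallel network from a node of $U$ to a node of $D$, with its own links and interior nodes. We require that no two tree links cross.

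Each $o$–$d$ path traverses exactly one rung, and that rung determines its tree links. Series-parallel networks are tree ladders with trivial trees. Tree ladders whose rungs are single links are special cases of funnels [11].

**Definition 3 (Five-Route Subnetwork).** A *five-route subnetwork* consists of an $o$–$d$ path $z$ and three detours with disjoint interiors, called routes 2, 4 and 5. Routes 2 and 4 span link-disjoint segments of $z$, called routes 1 and 3, in this order. Route 5 spans a segment containing both.

The smallest example is the following.

```
      ┌──1──┐   ┌──3──┐
 o ───┤     ├─•─┤     ├─── d
 │    └──2──┘   └──4──┘    │
 └────────────5────────────┘
```

*Fig. 1. The five-link network. All links point from left to right.*

**Theorem 2 (Structure).** *Let $\mathcal G$ be a block without a bypassed bridge.*

*(a) $\mathcal G$ is a tree ladder.*

*(b) If no two links cross, the rungs can be chosen to be single links.*

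*(c) If two links cross, $\mathcal G$ contains a five-route subnetwork.*

The proof is in Appendix I. It does not assume that $\mathcal G$ is acyclic.

## V. Worst-Case Impact of Autonomous Agents

### A. Bounded Deterioration

The improvement condition of [1, Lemma 2] holds when the autonomous agents can complete the human flow to the baseline flow. On a tree ladder, they can always do so on the trees. Inside the rungs they may fail, but the excess can be charged to the human agents' travel time.

**Theorem 3.** *Under Assumption 1, every equilibrium on a tree ladder satisfies $S^*\le(2-\alpha)\tilde S^*$. If every rung is a single link, then $S^*\le\tilde S^*$.*

*Proof.* For a rung $r$, let $f_r$, $f_r^H$ and $\tilde f_r$ be the flows through it. Let $\lambda_r$ be the least travel time across it under $f$, and let $\tau_r$ be the total time on the tree links leading to and from it. Define $\tilde\lambda_r$ and $\tilde\tau_r$ likewise under $\tilde f$.

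Every link carrying human flow is tight for the shortest-path distances from the start of its rung. Hence a path across $r$ made of such links takes time $\lambda_r$. The same holds in the baseline. This gives two facts.

(i) *If $f_r\le\tilde f_r$ and $\tilde f_r>0$, then $\lambda_r\le\tilde\lambda_r$.* Indeed, for small $\varepsilon>0$, Lemma 1 gives a path $p$ across $r$ with $\tilde f_a>(1-\varepsilon)f_a$ on all its links. Thus $\tilde\lambda_r\ge\sum_{a\in p}t_a((1-\varepsilon)f_a)$. There are finitely many paths, so we may let $\varepsilon\to0$.

(ii) *If $f_r^H>\tilde f_r$, then $\lambda_r>\tilde\lambda_r$.* Indeed, Lemma 1 gives a path across $r$ with $f_a\ge f_a^H>\tilde f_a$ on all its links.

We claim that

$$f_r^H>0\quad\Longrightarrow\quad\lambda_r\le\tilde\lambda_r\ \text{ and }\ f_r^H\le\tilde f_r. \tag{2}$$

By (ii), it suffices to prove the first inequality. By (i), we may assume $f_r>\tilde f_r$.

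Apply Lemma 2 to the changes in rung flows, with one set for each tree link, namely the rungs whose paths use that link. We obtain a rung $r'$ with $f_{r'}<\tilde f_{r'}$. Tree links serving $r$ but not $r'$ have gained flow, and those serving $r'$ but not $r$ have lost flow. Therefore

$$\tau_r-\tau_{r'}\ge\tilde\tau_r-\tilde\tau_{r'}.$$

Human agents use $r$ in the mixed equilibrium and $r'$ in the baseline, so

$$\tau_r+\lambda_r\le\tau_{r'}+\lambda_{r'},\qquad \tilde\tau_{r'}+\tilde\lambda_{r'}\le\tilde\tau_r+\tilde\lambda_r .$$

These three inequalities give $\lambda_r-\tilde\lambda_r\le\lambda_{r'}-\tilde\lambda_{r'}$. The right side is nonpositive by (i), which proves (2).

By (2) and Lemma 1, each rung $r$ has a flow of value $\tilde f_r-f_r^H$ that is at most $\max\{\tilde f_a-f_a^H,0\}$ on each link. Extend these flows along the trees and call their sum $y$. Its value is $\alpha$. On tree links, $f_a^H+y_a=\tilde f_a$. On rung links, $f_a^H+y_a\le\max\{f_a^H,\tilde f_a\}$. By (1),

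$$S^*\le\tilde S^*+\sum_r\sum_{a\in r}f_a^Ht_a(f_a^H)\le\tilde S^*+\sum_rf_r^H\lambda_r .$$

If $f_r^H>0$, then (2) shows that the baseline uses $r$, so $\lambda_r\le\tilde\lambda_r\le\tilde S^*$. Since $\sum_rf_r^H=1-\alpha$, the first bound follows.

If all rungs are single links, then $f^H+y=\tilde f$, and (1) gives $S^*\le\tilde S^*$. ∎

### B. Matching Examples

**Theorem 4.** *Suppose $\mathcal G$ contains a five-route subnetwork, and let $\alpha\in(0,1)$.*

*(a) There are instances satisfying Assumption 1, each with a unique aggregated equilibrium link flow, whose ratios $S^*/\tilde S^*$ tend to $2-\alpha$.*

*(b) For every $n\ge1$, some BPR travel times of exponent $n$ give $S^*>\tilde S^*$.*

In part (a), a very small autonomous flow takes the very slow route 2 and removes almost all delay from route 1. Slightly more traffic then enters routes 3 and 4, where the same delay reappears. Human agents gain almost nothing, while the autonomous agents have spent nearly $(1-\alpha)\tilde S^*$ on route 2. Appendix II gives the proof.

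### C. Unbounded Deterioration

**Theorem 5.** *Suppose $\mathcal G$ has a bypassed bridge, and let $\alpha\in(0,1)$ and $n\ge1$. Over BPR travel times of exponent $n$,*

$$\sup\ S^*/\tilde S^*\ \ge\ 1+\frac n2\min\{\alpha,1-\alpha\}.$$

The proof, in Appendix III, makes $\mathcal G$ simulate a game with four paths. That game generalizes the example of ratio $5/4$ in [6, Section V-A]. The new step is to realize it in every network with a bypassed bridge, however the bypass intersects the bridge.

*Proof of Theorem 1.* If there is a bypassed bridge, let $n\to\infty$ in Theorem 5. Otherwise no block has one, and Theorems 2(a) and 3 give $\rho_\alpha\le2-\alpha$.

If two links of a block cross, Theorem 2(c) gives a five-route subnetwork of that block. It extends to one of $\mathcal G$, so Theorem 4(a) gives equality.

If no two links of a block cross, Theorems 2(b) and 3 give $\rho_\alpha\le1$. The travel times $t_a(f_a)=f_a$ give equality, because then $C^A=2C^H$. ∎

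The same argument, together with Theorem 4(b), yields the following.

**Corollary 1 (BPR Travel Times).** *Fix $\alpha\in(0,1)$. For each $n\ge1$, deterioration is possible under BPR travel times of exponent $n$ if and only if two links of some block cross. The ratio $S^*/\tilde S^*$ is bounded uniformly over all exponents and coefficients if and only if there is no bypassed bridge.*

## VI. Examples

The Braess network has only three paths, so no two links cross and $\rho_\alpha=1$. Adding a direct link from origin to destination gives the network of [1, Fig. 1], and $\rho_\alpha$ becomes infinite. If we instead replace the middle link by two parallel pairs in series, we obtain a tree ladder that is not series-parallel and has $\rho_\alpha=2-\alpha$.

Tree ladders are acyclic. Hence $\rho_\alpha=\infty$ whenever $\mathcal G$ contains a two-way street each of whose directions lies on some $o$–$d$ path.

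For a numerical example, take the network of Fig. 1, rescale the total demand to 150, and let

$$t_1=f_1,\quad t_2=f_2+124,\quad t_3=f_3,\quad t_4=f_4+50,\quad t_5=f_5+50 .$$

Let the autonomous demand be $5s$, with $0\le s\le1$, and send it along path $(2,4)$. Send human flows $60+s$, $10-4s$ and $80-2s$ along $(1,3)$, $(1,4)$ and $(5)$, respectively. Then

$$f=(70-3s,\ 5s,\ 60+s,\ 10+s,\ 80-2s).$$

The three human paths take time $130-2s$, and the other two are slower. The marginal link costs are

$$(140-6s,\ 124+10s,\ 120+2s,\ 70+2s,\ 210-4s),$$

so $(2,4)$ minimizes $C^A$. The flow is therefore an equilibrium, with

$$S^*=19500-30s+40s^2 .$$

This increases for $s>3/8$ and exceeds the baseline for $s>3/4$. The network is series-parallel and all paths are open to both types, so the example contradicts Theorem 3.1 in the arXiv version of [6]. By Theorem 1, the best guarantee valid for all series-parallel networks under Assumption 1 is $2-\alpha$.

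## VII. Discussion on Centralized Routing

In the centralized game of [1], a controller routes the autonomous flow to minimize $S$ given the human flow. For convex travel times the two games have the same equilibria [1, Theorem 5], so Theorem 1 applies unchanged.

The proof of Theorem 3 uses convexity only through (1), which holds by definition at a centralized equilibrium. Its bounds therefore hold at every centralized equilibrium with continuous, strictly increasing, nonnegative travel times, convex or not.

## VIII. Conclusion

For one O/D pair and travel times satisfying Assumption 1, we have determined the worst-case effect of altruistic agents on every network. Either they never increase the social cost, or the worst-case factor is exactly $2-\alpha$, or no finite bound exists.

The examples approaching $2-\alpha$ use general convex functions. The exact factor of a network in the middle class under a fixed BPR exponent remains open, as does a classification for several O/D pairs.

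## Appendix I: Proof of Theorem 2

Every $o$–$d$ walk contains an $o$–$d$ path, so a walk suffices to bypass a bridge. The first lemma is known [8]; we include a direct proof.

**Lemma 3.** *A network without any bridge is acyclic.*

*Proof.* Let $\mathcal H$ be a maximal acyclic union of $o$–$d$ paths, and suppose an $o$–$d$ path $p$ is not contained in $\mathcal H$. An *ear* is a nontrivial subpath of $p$ whose ends are in $\mathcal H$ and whose links and interior nodes are not. The end of each ear reaches its start in $\mathcal H$, since otherwise the ear could be added to $\mathcal H$.

Let $u$ be the start of the first ear, and let $Y$ be the set of nodes that reach $u$ in $\mathcal H$. Ears starting in $Y$ end in $Y$, and $d\notin Y$. Hence $p$ later uses a link $(v_2,w)$ of $\mathcal H$ with $v_2\in Y$, $v_2\notin p[o,u]$ and $w\notin Y$.

In $\mathcal H$, take a path from $o$ to $v_2$, and let $v_1$ be its last node on $p[o,u]$. Take a path from $v_2$ to $u$, and let $v_3$ be its first node on $p[o,u]$. Since $\mathcal H$ is acyclic, $v_1$ strictly precedes $v_3$ on $p$.

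Let $z$ follow $p$ to $v_1$, the two chosen paths through $v_2$ to $v_3$, then $p$ to $u$, and then any path of $\mathcal H$ to $d$. Then $p[v_1,v_3]$ is a detour of $z$. For a second detour, start with $(v_2,w)$ and continue in $\mathcal H$ until first meeting $z$. Its nodes after $v_2$ are outside $Y$, so it avoids the first detour and ends after $u$. This is a bridge, a contradiction. ∎

**Lemma 4.** *Consider any bridge in a block without a bypassed bridge. Every node of $z[o,v_2]$ other than $o$ has in-degree one. Every node of $z[v_3,d]$ other than $d$ has out-degree one.*

*Proof.* We first enlarge the bridge. Suppose $v_4\ne d$, and let $g$ be the link of $z$ entering $v_4$. Since $v_4$ is not a cut node, some $o$–$d$ path $p$ avoids it. Then $p$ avoids $g$, so it contains all of $z[v_1,v_2]$.

The suffix $p[v_2,d]$ cannot meet $z[o,v_1]$, the first detour, or $z[v_3,v_4]$. Otherwise, following these three paths to the meeting node and then following $p$ would bypass the bridge. The suffix therefore contains a detour from a node $v_2'\ne v_3$ of $z[v_2,v_3]$ to a node $v_4'$ after $v_4$, disjoint from the first detour. Use it as the new second detour.

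Repeating this step achieves $v_4=d$, and the symmetric step achieves $v_1=o$. Throughout, $z$ is unchanged, $v_2$ never moves backward, and $v_3$ never moves forward. It thus suffices to treat the enlarged bridge.

Suppose a node $v$ of $z[o,v_2]$ is entered by a link $e$ of $z$ and by another link $c$. Follow an $o$–$d$ path through $c$ as far as $v$, then $z$ to $v_2$, and then the second detour to $d$. This walk avoids $e$ and the last link of $z$, a contradiction. The statement on out-degrees is symmetric. ∎

### Proof of part (a)

*Step 1: reduction.* Repeatedly merge parallel links and suppress nodes with in-degree and out-degree one. Each link of the resulting network $\mathcal G_0$ represents a series-parallel subnetwork of $\mathcal G$. Choosing one path in each subnetwork lifts bridges and bypasses to $\mathcal G$. Hence $\mathcal G_0$ is a block without a bypassed bridge. If it is a single link, we are done.

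Otherwise, grow a maximal tree $U$ from $o$ by adding nodes of in-degree one whose predecessor is already in $U$. Grow $D$ from $d$ symmetrically. No link enters $U$ from outside, and no link leaves $D$.

Since there is no cut node, $o$ has out-degree at least two and $d$ has in-degree at least two. Since $\mathcal G_0$ is reduced, all nodes of $U$ have out-degree at least two, and all nodes of $D$ have in-degree at least two. In particular, $U$ and $D$ are disjoint. By Lemma 4,

$$\text{every bridge of }\mathcal G_0\text{ has }v_2\in U\text{ and }v_3\in D. \tag{3}$$

The *depth* of a tree node is its distance from the root of its tree.

*Step 2: $\mathcal G_0$ is acyclic.* Contract $U$ to $o$ and $D$ to $d$. Every remaining link still lies on an $o$–$d$ path. A bridge of the contracted network would lift to $\mathcal G_0$ by inserting tree paths. If $v_1=o$, the lifted $v_1$ is the last common node of the two inserted paths, and similarly for $v_4$.

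The lifted bridge has $v_2\notin U$, contrary to (3). By Lemma 3 the contracted network is acyclic, and hence so is $\mathcal G_0$.

*Step 3: every node lies in $U\cup D$.* Otherwise, let $v$ be the first remaining node in a topological order. All its predecessors lie in $U$, and there are at least two. Let $u$ be a deepest one and $u'$ another.

The node $u$ has a link to some $w\ne v$. This $w$ cannot reach $v$, since a path from $w$ to $v$ would stay in $U$ until its last link and would give a deeper predecessor.

Let $z$ be an $o$–$d$ path through $(u,v)$. The tree path to $u'$, followed by $(u',v)$, contains a detour that starts before $u$ and ends at $v$. A path toward $d$ starting with $(u,w)$ contains a detour from $u$ that ends after $v$. These detours are disjoint because $w$ does not reach $v$. We obtain a bridge with $v_3=v\notin D$, contrary to (3).

Thus every link outside the two trees goes from $U$ to $D$.

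*Step 4: each tree link represents a single path of $\mathcal G$.* Let $u\ne o$ be a leaf of $U$. Let $v$ be its deepest successor in $D$ and $v'$ another successor. Let $z$ be the $o$–$d$ path through $(u,v)$.

An $o$–$d$ path entering $v$ by a different link avoids $u$, by the choice of $v$. It therefore contains a detour from a node before $u$ to $v$. The $o$–$d$ path through $(u,v')$ avoids $v$, so it contains a disjoint detour from $u$ to a node after $v$. This is a bridge with $v_2=u$.

Lift this bridge to $\mathcal G$. By Lemma 4, the nodes after $o$ on the lifted path to $u$ have in-degree one in $\mathcal G$. Hence no subnetwork along that path contains a second path. Every link of $U$ lies on the way to a leaf, and the argument for $D$ is symmetric.

*Step 5: no two tree links cross.* Links of the same tree have nested or disjoint sets of paths. Suppose $e$ in $U$ and $g$ in $D$ cross, and let $z$ use both.

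A path using $g$ but not $e$ leaves $z$ before $e$ and rejoins it in $D$ before $g$. A path using $e$ but not $g$ leaves $z$ in $U$ after $e$ and rejoins it after $g$. In $U$, the second detour lies in the subtree beyond $e$, which the first avoids. In $D$, the first lies in the subtree leading to $g$, which the second avoids. So the detours are disjoint and form a bridge. A path using neither link bypasses it, a contradiction.

Expanding the links of $\mathcal G_0$ now exhibits $\mathcal G$ as a tree ladder. ∎

### Proof of parts (b) and (c)

Both parts are trivial for a single link. Otherwise we may assume that there are at least two rungs, since a block with one rung has trivial trees and is a parallel composition. Fix a series-parallel decomposition of each rung.

*Case 1: some series composition has two factors with at least two paths each.* Each factor has a link that lies on some but not all of its paths, and these two links cross.

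Take an $o$–$d$ path $z$ through both factors. Each factor contains a detour of $z$, and a path through another rung supplies a detour spanning both. This is a five-route subnetwork.

*Case 2: every series composition has a factor that is a single path.* By induction on the decomposition, the links of a rung have nested or disjoint sets of paths, and each path has a link used by no other path. The set of paths through a rung link is also contained in, or disjoint from, that of any tree link. Links of different rungs share no path. Thus no two links cross.

Choose one private link on each $o$–$d$ path. No node can follow one chosen link and precede another, since acyclicity would give a path containing both. A node preceding a chosen link is reached from $o$ by exactly one path, and a node following one reaches $d$ by exactly one path. The unchosen links therefore form two disjoint trees, and the chosen links serve as rungs.

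Crossing links exist exactly in Case 1, so (b) and (c) follow. ∎

## Appendix II: Proof of Theorem 4

A travel time prescribed for a route is divided equally among its links. Each link outside the subnetwork gets travel time $f_a^n+M$, where $M$ is so large that no equilibrium uses it. The links of $z$ outside routes 1 and 3 get $\eta f_a^n$.

Call the part of the subnetwork spanned by route 5 the *branch*. If it carries flow $F$, its links outside routes 1–4 contribute time $\kappa F^n$, where $\kappa$ is $\eta$ times their number. Links of $z$ outside the branch are common to all five paths and do not affect route choice.

### Proof of part (a)

*Construction.* Take $n=1$ and $\eta=\varepsilon$ for a small $\varepsilon>0$. Set

$$y=\varepsilon^2,\quad\delta=\varepsilon^4,\quad X=\frac{(1-\alpha)(1-\varepsilon)}y,\quad F=1-\alpha+y,\quad\tilde F=F-2\delta .$$

We prescribe two values and one derivative for each route.

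| Route | $\tilde f_i$ | $t_i(\tilde f_i)$ | $f_i$ | $t_i(f_i)$ | $f_it_i'(f_i)$ |
|---|---|---|---|---|---|
| 1 | $\tilde F$ | $1$ | $1-\alpha$ | $\varepsilon$ | $X$ |
| 2 | $0$ | $X-3$ | $y$ | $X-2$ | $2$ |
| 3 | $1-\alpha-\delta$ | $\varepsilon$ | $1-\alpha$ | $1-\varepsilon$ | $(1-\alpha)/\delta$ |
| 4 | $y-\delta$ | $\varepsilon$ | $y$ | $1-\varepsilon$ | $y/\delta$ |
| 5 | $1-\tilde F$ | $1+\varepsilon+\kappa\tilde F$ | $\alpha-y$ | $1+\kappa F$ | $X-\varepsilon+y/\delta+\kappa F$ |

Let $\sigma_i$ be the secant slope between the two prescribed points. It is positive, as are the prescribed travel times. A function satisfying Assumption 1 exists if $0<t_i'(f_i)<\sigma_i$ when $f_i<\tilde f_i$, and if $t_i'(f_i)>\sigma_i$ when $f_i>\tilde f_i$.

To construct it, choose a positive, continuous, nondecreasing derivative between the two points, with the prescribed end value and with mean $\sigma_i$. Extend the derivative as a constant to the right. Moving left, let it drop quickly to a small positive constant, so that $t_i(0)\ge0$.

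The required inequalities hold for small $\varepsilon$:

- Route 1 has $t_1'(f_1)=(1-\varepsilon)/y<(1-\varepsilon)/(y-2\delta)=\sigma_1$.
- Route 2 has $t_2'(f_2)=2/y>1/y=\sigma_2$.
- Routes 3 and 4 have $t_i'(f_i)=1/\delta>(1-2\varepsilon)/\delta=\sigma_i$.
- Route 5 has $0<t_5'(f_5)=O(\varepsilon^{-2})$, while $\sigma_5=\frac12\varepsilon^{-3}-\kappa$.

*Equilibria.* We omit the common links, which add $O(\varepsilon)$ to both social costs.

Under $\tilde f$, the paths $(1,3)$, $(1,4)$ and $(5)$ all take time $1+\varepsilon+\kappa\tilde F$, and route 2 is slower than route 1. Thus $\tilde f$ is the baseline, and $\tilde S^*=1+O(\varepsilon)$.

To obtain $f$, send all human agents along $(1,3)$, autonomous flow $y$ along $(2,4)$, and the remaining autonomous flow along $(5)$. The human path takes time $1+\kappa F$, which is minimal.

Route 2 has marginal cost $X$, compared with $X+\varepsilon$ for route 1. Route 4 has smaller marginal cost than route 3. Finally,

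$$C^A_{(2,4)}=C^A_{(5)}=X+1-\varepsilon+y/\delta+2\kappa F .$$

Hence this is an equilibrium, and

$$S^*=(1-y)+y(X-1-\varepsilon)+O(\varepsilon)=2-\alpha+O(\varepsilon).$$

*Uniqueness.* Suppose an "old" and a "new" equilibrium have different aggregated flows, labelled so that the branch flow does not decrease. Both types have strictly increasing link costs.

Suppose a route $a$ in one of the pairs $\{1,2\}$ and $\{3,4\}$ loses flow. Then its partner $c$ gains flow. Some type loses flow on $a$. That type weakly preferred $a$ to $c$ before, so it now avoids $c$, and its branch flow has decreased. The other type therefore has increased branch flow and now uses $c$. Its least cost across this pair has strictly increased.

If no route in either pair loses flow, then the branch flow strictly increases, and route 5 becomes strictly cheaper.

In both cases, some type has increased its branch flow while its least branch cost, minus its cost on route 5, has strictly increased. This difference was nonnegative before, since the type used route 5. It is nonpositive now, since the type uses the branch. This is a contradiction. ∎

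### Proof of part (b)

Take $\eta=1$ and $m=(1-\alpha)/2$. Let

$$t_1=\Big(\frac{f_1}{2m}\Big)^n,\qquad t_2=f_2^n+b_2,\qquad t_3=2\Big(\frac{f_3}m\Big)^n,\qquad t_4=\Big(\frac{f_4}m\Big)^n+1,$$

$$t_5=\big(2+\kappa(2m)^n\big)\Big(\frac{f_5}\alpha\Big)^n+1 .$$

For every $b_2>1$, the baseline is $\tilde f=(2m,0,m,m,\alpha)$.

For small $\theta>0$, define $f_3$ and $f_4$ by $t_3(f_3)=t_4(f_4)=2+\theta$. Put $F=f_3+f_4$ and $f_5=1-F$. Define $f_1$ by

$$t_1(f_1)=t_5(f_5)-\kappa F^n-2-\theta ,$$

and put $f_2=F-f_1$. Then $f_1<2m<F$, so $f_2>0$. Also $f-\tilde f=O(\theta)$. Choose

$$b_2=(n+1)\big(t_1(f_1)-f_2^n\big)=n+1-O(\theta)>1 .$$

This makes the marginal costs of routes 1 and 2 equal.

The paths $(1,3)$, $(1,4)$ and $(5)$ have equal and minimal travel time. Under BPR travel times,

$$C_p^A=(n+1)C_p^H-n\sum_{a\in p}b_a .$$

Hence $(1,4)$, $(2,4)$ and $(5)$ minimize $C^A$, while $(1,3)$ and $(2,3)$ exceed the minimum by $n$.

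Send human flow $f_3<1-\alpha$ along $(1,3)$ and autonomous flow $f_2<\alpha$ along $(2,4)$. Distribute the remaining agents so that $(1,4)$ carries $f_4-f_2$ and $(5)$ carries $f_5$. Both paths are optimal for both types, so this is an equilibrium.

The second derivatives of $S$ are bounded independently of $\theta$. Expanding $S$ at $f$ gives

$$S^*-\tilde S^*=n(f_3-m)+O(\theta^2)=\tfrac12m\theta+O(\theta^2)>0 .$$

By [1, Theorem 2], all equilibria have this social cost. ∎

## Appendix III: Proof of Theorem 5

Let $W$ be the bridge, with path $z$ and bypassed links $e$ and $g$. Fix $\gamma\in(0,n)$.

*Free-flow times.* Let $X$ consist of the nodes of $z$ up to and including the tail of $e$. Let $Y$ consist of its nodes from the head of $g$ onward. For $\mu\ge0$, set

$$b_a=\mathbb 1[a\ne e\text{ leaves }X]+\mathbb 1[a\ne g\text{ enters }Y]+\mu\,\mathbb 1[a\notin W].$$

In particular, $b_e=b_g=0$. A path avoiding $e$ pays the first term at least once, and a path avoiding $g$ pays the second at least once. The path $z$ has free-flow time $0$, and the other two paths of $W$ have free-flow time $1$.

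Let $\beta(\mu)$ be the least free-flow time of a path avoiding both $e$ and $g$. Such a path uses a link outside $W$, so $\beta(\mu)\ge2+\mu$.

We also have $\beta(0)=2$. To see this, take a path $q$ avoiding both links. Let $x$ be its last node in $X$, and let $x'$ be its first subsequent node in $Y$. The concatenation of $z[o,x]$, $q[x,x']$ and $z[x',d]$ avoids both links, leaves $X$ once and enters $Y$ once.

By continuity, we can choose $\mu$ with $\beta(\mu)=2+\gamma$.

*Travel times.* Give $e$ and $g$ the travel time $(2f_a)^n$. Give every other link the travel time $b_a+\eta f_a^n$. For $\eta>0$ these are BPR travel times of exponent $n$.

As $\eta\to0$, the costs of both types converge uniformly. Along a subsequence, the mixed and baseline equilibrium path flows therefore converge to equilibria of the game with $\eta=0$, and their social costs converge too. It suffices to bound all equilibria of this limit game.

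*The limit game.* Write $u=t_e(f_e)$ and $v=t_g(f_g)$. Put $N=1$ for human agents and $N=n+1$ for autonomous agents. The least costs of paths using both links, only $e$, only $g$, and neither are, respectively,

$$N(u+v),\qquad Nu+1,\qquad Nv+1,\qquad2+\gamma .$$

Let $\nu=(1+\gamma)/(n+1)<1$. Every equilibrium has the following properties.

- $u=v$. If $u<v$, nobody uses only $g$, so $f_g\le f_e$, a contradiction. The other case is symmetric.
- $u\le1$. Otherwise nobody uses both links, so $f_e+f_g\le1$, although $f_e=f_g>\frac12$.
- $u\ge\nu$. Otherwise everybody uses at least one of the links, so $f_e+f_g\ge1$, although $f_e=f_g<\frac12$.

In the baseline, the last argument excludes every $u<1$. Hence $u=1$ and $\tilde S^*=2$.

In a mixed equilibrium, let $w$ be the flow using neither link. Since $f_e+f_g\le1$, the flow $w$ is at least the flow using both. If $u<1$, all human agents use both links, so $w\ge1-\alpha$. If $u=1$, all autonomous agents use neither, because $2+\gamma<n+2$, so $w\ge\alpha$.

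Every path takes time at least $2\nu$, and a path using neither link takes at least $2\nu+\gamma$. Therefore

$$\frac{S^*}{\tilde S^*}\ge\nu+\frac\gamma2\min\{\alpha,1-\alpha\}.$$

Letting $\gamma\uparrow n$ gives $\nu\to1$ and completes the proof. ∎
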